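\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Asymptotically zero variance sampling of whole conditioned runs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The optimal Importance Sampling density for the event
$u(X_1)+\dots+u(X_n)\in nA$ is the conditional density of the sample.
Broniatowski and Caron approximated it on the first $k$ coordinates, with
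$n-k\to\infty$, along typical paths. Here all $n$ coordinates are handled, in
$\chi^2$ distance, by a scheme of linear cost. The distance and the relative
variance of the estimator are $O(1/n)$ for lattice summands and for summands with
an absolutely continuous component. They tend to $0$ for every law with a finite
moment generating function near the origin. The constraint may be multivariate,
$A$ need not be convex, and the bounds are uniform from the central zone to large
deviations. A variant simulates the conditional law exactly. The main tool is an
exact identity for the solution of a random linear program.
\end{abstract}

\section{Introduction and notation}

\subsection{Context and aim}

An Importance Sampling (IS) estimator of a small probability is only as good as the
fit between its sampling density and the conditional density given the event: its
relative variance equals the $\chi^2$ distance between the two. We study this fit
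for
\[
P_n:=P(\U_{1,n}\in nA),\qquad \U_{1,n}:=u(\X_1)+\dots+u(\X_n),
\]
where the $\X_i$'s are i.i.d.\ and $u(\X_1)$ has light tails.

Consider first a real valued $u$ and $A=(a,\infty)$. In the large deviation range,
i.i.d.\ sampling from the tilted law \cite{SB} has relative variance of order
$\sqrt n$. Broniatowski and Caron \cite[Theorem 2]{BC} construct a density on the
first $k$ coordinates whose ratio to the conditional density is
$1+o(\delta_n)$ in probability, with $\delta_n$ of larger order than
$(\log n)^2/\sqrt{n-k}$. They assume that $(n-k)/(\log n)^4\to\infty$ and that
$u(\X_1)$ has a density, with characteristic function in some $L^r$. They also
need a condition on the variance function, and they exclude the central zone. The
remaining $n-k$ coordinates are drawn independently, which leaves a relative mean
square error of order $\sqrt{n-k}$ on typical paths. The method was extended to
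other sets in \cite{BC14} and to several constraints in \cite{Ca}, still with
$n-k\to\infty$. It is pointed out in \cite{BC14} that the $\chi^2$ distance is out
of its reach.

The best variance bound we know for a scheme which simulates the run is that of
Blanchet, Leder and Glynn \cite{BLG}. Their state dependent tilting has
\emph{bounded} relative variance for nonlattice summands and smooth convex sets;
see also \cite[Remark 5]{Ca}. Dey, Juneja and Agarwal \cite{DJA} obtain a
\emph{vanishing} relative variance for orthants, under an integrability condition
on the characteristic function, by sampling a Fourier integral. Their method
produces no run, and so does not approximate the conditional law. The recent
proposals \cite{LRSS,WKT} concern another regime, where rarity comes from a scaling
parameter and not from the number of summands. For exact simulation given the value
of a sum, see \cite{De,DS}.

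We obtain a vanishing $\chi^2$ distance with $k=n$, in any fixed dimension and
without any smoothness. Under the hypotheses of \cite{BC} the distance is $O(1/n)$.
No Edgeworth expansion is used, and the run is not built one coordinate after the
other.

A toy case, which is Bayes' billiard argument, shows the mechanism. Suppose that $n$
Bernoulli variables are to be simulated with sum $s$. Throw $n+1$ uniform points on
$[0,1]$ and raise a level until it meets the $(s+1)$-th smallest. Discard that
point, and mark the others by $1$ or $0$ as they lie below or above the level. The
marks have exactly the required law. Our scheme has two ingredients.

1- In dimension $d$ we couple all the tilted laws, for each of $n+d$ summands, and
solve for the tilt at which the sum reaches a prescribed point. At most $d$ summands
are then undecided between several values. Once $d$ summands, including these, are
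discarded, the density of the other $n$ is an explicit function of their sum alone.
This is Theorem \ref{thm:exact}.

2- The discarded summands blur the sum by an amount of order $1$. In the large
deviation range this is also the order of the overshoot, so the importance factor
still fluctuates. But since the density depends only on the sum, a Metropolis update
of one coordinate has constant cost. Averaging the factor along $n/2$ updates
removes the fluctuation. This is Theorem \ref{thm:main}.

Several ideas are borrowed. Mixing over the end value of the sum comes from
\cite{BC}. Freezing the random input and solving for the parameter is the device of
\cite{EL,LT}, where in general a weight depending on the whole sample remains. For
Bernoulli variables it amounts to order sampling \cite{Ro}, which is combined with
rejection in \cite{BTL}. The coupling is the Gumbel-max representation \cite{MTM},
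and the bound $d$ on the number of undecided summands is the Shapley--Folkman
phenomenon. Our variance estimate follows \cite{KV}, with a weak Poincar\'e
inequality in the spirit of \cite{RW}. To our knowledge the identity obtained by
discarding, and its consequences, are new.

\subsection{Notation and hypotheses}

\subsubsection{The summands and their tilted laws}

The r.v.\ $\X$ has law $P_\X$ on a standard Borel space $\mathcal X$, the map
$u:\mathcal X\to\R^d$ is measurable, and $\U:=u(\X)$ is not carried by a hyperplane.
For $y\in\mathcal X^n$ put $S(y):=u(y_1)+\dots+u(y_n)$. The norm $|\cdot|$ is the
$\ell^1$ norm.

Let $\HH$ be the closed group generated by the differences of points of the support
of $\U$. After an affine change of coordinates, $\HH=\Z^{d_1}\times\R^{d_2}$ with
$d_1+d_2=d$, and $\U\in\HH$. Let $\ell$ be the product of counting and Lebesgue
measures on $\HH$. The following condition is used \emph{only} to obtain rates.

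\medskip
(R) The law of $\U$ is not singular with respect to $\ell$.
\medskip

\noindent It holds for all lattice laws and all laws with an absolutely continuous
component.

Fix a compact convex set $K\subset\R^d$ with $0$ in its interior, and $\epsilon>0$,
such that $\phi(\theta):=E\exp\ip{\theta}{\U}$ is finite on
$K+[-10\epsilon,10\epsilon]^d$. Let $m$ and $\Sigma$ be the gradient and the Hessian
of $\Lambda:=\log\phi$. Set
\[
\pi_\theta(dx):=e^{\ip{\theta}{u(x)}-\Lambda(\theta)}P_\X(dx),\qquad
L_\theta(z):=e^{\ip{\theta}{z}-n\Lambda(\theta)},\qquad
I(v):=\max_{\theta\in K}\big(\ip{\theta}{v}-\Lambda(\theta)\big).
\]
Then $\Pi_\theta:=\pi_\theta^{\otimes n}=L_\theta(S)P_\X^{\otimes n}$. We write
$E_\theta$ for expectation over i.i.d.\ variables with law $\pi_\theta$.

\subsubsection{The target set and the conditional density}

The set $A$ may depend on $n$. We assume that $nA\cap\HH$ is a nonempty, finite or
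countable, disjoint union of Borel \emph{cells} $B_j$. Choose $z_j\in B_j$, and put
$I_j:=I(z_j/n)$ and $I_*:=\inf_jI_j$. A cell is \emph{near} if $z_j/n\in m(K)$, and
\emph{far} otherwise. For some constant $\tau$ we require:

\medskip
(A1) Each cell has diameter at most $\tau$ and satisfies $\ell(B_j)\ge1/\tau$. For
$0<\eta\le1$, the points of $\HH$ at distance less than $\eta$ from the boundary of
$B_j$ in $\HH$ have measure at most $\tau\eta$.

(A2) Each far cell satisfies $I_j\ge I_*+1/\tau$.
\medskip

\noindent Section \ref{sec:range} checks these conditions for half-lines and other
sets. The positive constants $c,C,n_0$ depend only on the law of $\U$ and on
$K,\epsilon,\tau$.

Let $\mathcal E_n:=\{y:S(y)\in nA\}$, and let $P_{nA}$ be the law of $\X_1^n$ given
$\mathcal E_n$. Densities on $\mathcal X^n$ are taken with respect to
$P_\X^{\otimes n}$, so that $P_{nA}$ has density $p_{nA}=\one_{\mathcal E_n}/P_n$.

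\section{Conditioned samples of full length}\label{sec:cond}

We begin with a sample whose sum is aimed at a point $z\in\R^d$. Let $q$ be the
density on $\R^d$ of a vector with independent coordinates, each the sum of a uniform
variable on $[0,1]$ and an independent variable with density
$\frac\epsilon2e^{-\epsilon|s|}$. Then $\log q$ is $\epsilon$-Lipschitz, and
\begin{equation}\label{q}
ce^{-\epsilon|x|}\le q(x)\le Ce^{-\epsilon|x|},\qquad
\int_\HH q(x+\xi)\,\ell(dx)=1\quad\text{for all }\xi\in\R^d .
\end{equation}

Put $N:=n+d$. Let $\mathcal N_1,\dots,\mathcal N_N$ be independent Poisson processes
on $\mathcal X\times\R$ with intensity $P_\X(dx)e^{-w}dw$. Define the convex
functions
\[
F_i(\theta):=\max_{(x,w)\in\mathcal N_i}\big(\ip{\theta}{u(x)}+w\big),\qquad
F:=F_1+\dots+F_N .
\]
A point $(x,w)$ which attains the maximum is \emph{active} at $\theta$, and $x$ is
its \emph{mark}. Let $\Theta$ be an open cube contained in
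$K+[-\epsilon,\epsilon]^d$.

\medskip\noindent\textbf{Algorithm 1} (input $z,\Theta$).
\begin{enumerate}
\item Draw $R$ with density $q(\cdot-z)$, independently of the $\mathcal N_i$'s.
\item Minimize $F(\theta)-\ip{\theta}{R}$ over the closure of $\Theta$. The run
\emph{succeeds} if the minimum is attained at some $\theta\in\Theta$, and
\emph{fails} otherwise.
\item On success, discard the processes with more than one active point at $\theta$.
There are a.s.\ at most $d$ of them. Discard further processes, by decreasing index,
until $n$ are left.
\item Let $Y\in\mathcal X^n$ list the active marks of the remaining processes. Return
$\theta$, $\xi:=R-S(Y)$ and $Y$.
\end{enumerate}

\begin{theorem}\label{thm:exact}
For every $n\ge1$, the law of $(\theta,\xi,Y)$ restricted to the event of success is
\begin{equation}\label{identity}
N^d\det\Sigma(\theta)\;q(S(y)+\xi-z)\;\one_\Theta(\theta)\,d\theta\;
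\mu_\theta(d\xi)\;\Pi_\theta(dy),
\end{equation}
where the $\mu_\theta$'s are probability measures on $\R^d$, depending on $n$, with
$\int e^{8\epsilon|\xi|}\mu_\theta(d\xi)\le C$. In particular, given success and
$S(Y)=nv$, the sample $Y$ has exactly the law of $\X_1^n$ given $\U_{1,n}=nv$.
\end{theorem}

For $d=1$, the proof shows that $\mu_\theta$ has density
$E_\theta[(\U-m(\theta))\one_{\U>\xi}]/\Sigma(\theta)$, a translate of the zero bias
density of \cite{GR}. Our algorithms never evaluate $\mu_\theta$.

We turn to the event $\mathcal E_n$. Let $t_j$ maximize $L_\theta(z_j)$ over $K$, so
that $L_{t_j}(z_j)=e^{nI_j}$. Put $\Theta_j:=t_j+(-\epsilon/4,\epsilon/4)^d$ and
define the deterministic quantities
\[
\rho_j:=\Big(N^d\int_{\Theta_j}\det\Sigma(\theta)L_\theta(z_j)\,d\theta\Big)^{-1},
\qquad f_j(x):=e^{-\ip{t_j}{x}}\one_{B_j}(z_j+x),
\]
\[
b_j:=\rho_j\int f_j\,d\ell,\qquad b:=\sum_jb_j,\qquad \alpha_j:=b_j/b .
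\]
The series converges, by Step 2 of Section \ref{sec:proofmain}.

\medskip\noindent\textbf{Algorithm 2} (input an integer $M$ with $1\le M\le n/2$).
\begin{enumerate}
\item Draw $j$ with probability $\alpha_j$. Run Algorithm 1 with $z_j,\Theta_j$ to get
$(\theta,\xi,Y^{(0)})$. On failure, return $\widehat P_n:=0$ and an independent
sample $Y=Y^{(0)}$ from $P_\X^{\otimes n}$.
\item Put $\gamma(x):=e^{\ip{\theta-t_j}{x}}q(x+\xi)$ and $x_0:=S(Y^{(0)})-z_j$.
\item For $i=1,\dots,M-1$, propose to replace coordinate $n+1-i$ of $Y^{(i-1)}$ by a
fresh draw from $\pi_{t_j}$. If this would change the sum by $D_i$, accept with
probability $\min(1,\gamma(x_{i-1}+D_i)/\gamma(x_{i-1}))$. Call the resulting sample
$Y^{(i)}$, and put $x_i:=S(Y^{(i)})-z_j$.
\item Set
\[
W_i:=\frac{\rho_j\,f_j(x_i)}{\alpha_j\,\gamma(x_i)},\qquad
\widehat P_n:=\frac1M\sum_{i=0}^{M-1}W_i .
\]
Return $\widehat P_n$ and $Y:=Y^{(i)}$, where $i$ is drawn with probability
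proportional to $W_i$. Take $i=0$ if all the $W_i$'s vanish.
\end{enumerate}

Let $G_{nA}$ be the law of $Y$ on $\mathcal X^n$ and $g_{nA}$ its density.

\begin{theorem}\label{thm:main}
Assume (A1) and (A2). There is a sequence $\delta_M\to0$, depending only on the law
of $\U$ and on $K,\epsilon,\tau$, such that for $n\ge n_0$ and $1\le M\le n/2$:

(i) for every measurable $h\ge0$,
\[
E\big[\widehat P_n\,h(Y)\big]=E\big[h(\X_1^n)\one_{\mathcal E_n}(\X_1^n)\big];
\]

(ii) on the entire space,
\[
\int_{\mathcal X^n}\Big(\frac{p_{nA}}{g_{nA}}-1\Big)^2dG_{nA}
\le\frac{\mathrm{Var}\,\widehat P_n}{P_n^2}\le\delta_M ;
\]

(iii) under (R), one can take $\delta_M=C/M$.
\end{theorem}

Both theorems are proved in the Appendix.

\begin{remark}
Take $M=\lfloor n/2\rfloor$ and assume (R). Then
\[
p_{nA}(Y_1^n)=g_{nA}(Y_1^n)\big(1+O(n^{-1/2})\big)
\]
in probability, under $G_{nA}$ and under $P_{nA}$. Indeed, by (ii), the set
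$\{|p_{nA}/g_{nA}-1|>s\}$ has probability at most $\delta_M/s^2$ under the first law
and at most $\delta_M/s^2+\delta_M/s$ under the second. These are the two assertions
of \cite[Theorem 2]{BC} for the new sampling density, with $k=n$ and a smaller error.
\end{remark}

\begin{remark}
We have no closed formula for $g_{nA}$, and none is needed: by (i), the explicit
weight $\widehat P_n$ serves as the importance factor. No rate is claimed when (R)
fails, and the dependence of the constants on $d$ is not studied.
\end{remark}

\section{Which events and which runs are covered?}\label{sec:range}

\emph{Half-lines.} Let $d=1$ and $A=(a,\infty)$, with $a=m(t)$ and $0\le t\le t^*$,
where $t^*$ is interior to the domain of $\phi$. Choose $K=[t_-,t_+]$ with
$t_-<0\le t^*<t_+$. The cells $B_j=(na+j-1,na+j]\cap\HH$, $j\ge1$, with
$z_j=\max B_j$, satisfy (A1). We have $I_*\le I(m(t^*))+C/n$, while far cells have
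$I_j\ge I(m(t_+))>I(m(t^*))$. So (A2) holds for large $n$. Theorem \ref{thm:main}
thus applies uniformly in $a\in[E\U,m(t^*)]$. This includes the moderate and large
deviation sequences of \cite{BC}, as well as the central zone.

\emph{Lattice summands.} If $\HH=\Z^d$, single points are cells and (A1) holds for
every set.

\emph{Several constraints.} Let $\HH=\R^d$, and let $A$ be a fixed finite disjoint
union of convex sets with nonempty interior, each bounded or polyhedral. For each
piece $A'$, cut $nA'$ into the Voronoi cells of a maximal $1$-separated subset, in the
Euclidean metric. Up to their boundaries these cells are convex, and their diameters
are bounded. Their volumes are bounded below, because each point of $\overline{A'}$
lies in a translate of one fixed convex body contained in $\overline{A'}$. This gives
(A1). Since $I$ is continuous and tends to infinity, (A2) holds for large $n$ when all
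minimizers of $I$ on $\overline A$ are interior to $m(K)$. There may be several
minimizers, and they may be corners.

If only a long run $Y_1^k$ is wanted, the Metropolis steps can be omitted. By
(\ref{identity}), $Y^{(0)}$ has density
\begin{equation}\label{g0}
g^0(y)=P(\text{failure})+N^d\sum_j\alpha_j\int_{\Theta_j}\det\Sigma(\theta)
L_\theta(S(y))\int q(S(y)+\xi-z_j)\,\mu_\theta(d\xi)\,d\theta .
\end{equation}
The first term is $O(1/n)$, by Steps 2 and 3 of Section \ref{sec:proofmain}.

\begin{proposition}
Assume (A1), (A2) and $n\ge n_0$. Then $p_{nA}\le Cg^0$ everywhere. For
$n/2\le k<n$, the $\chi^2$ distance of the marginal of $p_{nA}$ on the first $k$
coordinates from that of $g^0$ is at most $\delta_{n-k}$.
\end{proposition}

\begin{proof}
If $S(y)\in B_j$, the inner integral in the $j$-th term of (\ref{g0}) is bounded
below, by (\ref{q}) and the moment bound on $\mu_\theta$. Hence
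$g^0(y)\ge c\alpha_j/\rho_j\ge c/b$, and $b\le2P_n$ by (\ref{bP}) below. For the
second claim take $M=n-k$. Algorithm 2 does not alter the first $k$ coordinates, and
taking marginals does not increase the $\chi^2$ distance.
\end{proof}

\section{Cost of the algorithms and exact simulation}

The numbers $\rho_j$ and $\alpha_j$ involve only $d$-dimensional integrals and the
function $\phi$ at real arguments. They are the same for all replications, and their
computation is not counted below. We count as one operation an arithmetic step, an
evaluation of $u$, $\phi$, $\Sigma$, $q$ or $f_j$, and a draw of $j$, of a uniform
variable or of a tilted summand. Fix $r_0$ such that the law of $\U$ restricted to
$\{|\U|\le r_0\}$ is not carried by a hyperplane.

\begin{proposition}\label{prop:cost}
Only finitely many points of each $\mathcal N_i$ are active somewhere on
$\overline\Theta$. Algorithms 1 and 2 need $O(n)$ operations on average.
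\end{proposition}

\begin{proof}
Let $e(x):=\sum_v\exp\ip{v}{u(x)}$, where $v$ runs over the vertices of $\Theta$. The
map $(x,w)\mapsto(x,s)$ with $s=e^{-w}/e(x)$ sends $\mathcal N_i$ to a Poisson process
with intensity $e(x)P_\X(dx)ds$. The times $s$ therefore arrive at rate
$\sum_v\phi(v)$, with i.i.d.\ marks drawn from a mixture of the $\pi_v$'s.

On $\overline\Theta$ the function $\ip{\theta}{u(x)}+w$ is at most $-\log s$. It is at
least $-\log s-C$ if $|u(x)|\le r_0$. Let $s^*$ be the first arrival with
$|u(x)|\le r_0$. No point arriving after $e^Cs^*$ is ever active, and the expected
number of earlier points is bounded.

Thus $F$ is described by $O(n)$ affine functions on average. Its minimization is dual
to a linear multiple choice knapsack problem with $d$ constraints, which is solved in
linear time for fixed $d$ \cite{Ze}. Each Metropolis step has constant cost.
\end{proof}

\begin{remark}
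If $(\alpha_j)$ is replaced by another positive law $(\alpha'_j)$, the weight is
multiplied by $\alpha_j/\alpha'_j$ and (i) remains true. So do (ii) and (iii) when
this ratio is bounded and has variance $O(1/n)$ under $\alpha'$. For a half-line with
fixed $t>0$, the geometric law $\alpha'_j\propto e^{-tj}$ qualifies. Indeed
$b_je^{t(j-1)}/b_1$ is bounded, by (\ref{rho}) and the convexity of $I$, and it equals
$1+O(n^{-1/2}+j^2/n)$ by Laplace's method. A replication then requires a single
integral $\rho_j$.
\end{remark}

The conditional law can also be reached without error. Call a successful run of
Algorithm 1 \emph{simple} if each of the $d$ discarded processes has exactly two
active points, and these $2d$ points satisfy $|u(x)|\le r_0$. For a simple run put
\[
\omega:=\det\Sigma(\theta)\prod\phi(\theta)e^{-\ip{\theta}{u(x)}},
\]
the product being over the $2d$ points. Put $\omega:=0$ otherwise. In a simple run
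$|\xi|\le dr_0$, so $\omega W_0\le C_0b$ for a constant $C_0$ which can be read from
the definitions.

\medskip\noindent\textbf{Algorithm 3.} Run Algorithm 2 with $M=1$ and accept $Y$ with
probability $\omega\widehat P_n/(C_0b)$. Repeat until acceptance.

\begin{theorem}\label{thm:reject}
Assume (A1), (A2) and $n\ge n_0$. The output of Algorithm 3 has exactly the law
$P_{nA}$, and its expected cost is $O(n)$.
\end{theorem}

The proof is given in the Appendix.

\section{Comparison with other IS estimators}

For a half-line in the large deviation range, under the hypotheses of \cite{BC}, the
relative variances of one replication are as follows.
\begin{center}
\begin{tabular}{ll}
i.i.d.\ tilting \cite{SB} & order $\sqrt n$\\
long runs \cite{BC} & order $\sqrt{n-k}$, on typical paths only\\
state dependent tilting \cite{BLG} & $O(1)$\\
Algorithm 2 with $M=\lfloor n/2\rfloor$ & $O(1/n)$
\end{tabular}
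\end{center}
Each of these schemes draws $O(n)$ summands per replication. With Algorithm 2 a single
replication is already consistent. Its hit rate $G_{nA}(\mathcal E_n)$ is at least
$1-\delta_M$, by (ii).

When only the number $P_n$ is needed and the hypotheses of \cite{DJA} hold, their
method is cheaper than any simulation of runs. Runs are needed when the event carries
a further constraint on $\X_1^n$, which is one of the motivations of \cite{BC}. In that
case Algorithm 2 does asymptotically as well as sampling from $P_{nA}$ with $P_n$
known.

\begin{proposition}
In the setting of Theorem \ref{thm:main}, let $D\subset\mathcal E_n$ be measurable and
$p:=P_{nA}(D)$. Then $\widehat P_n\one_D(Y)$ is unbiased for $P(\X_1^n\in D)$, with
variance at most $P_n^2\big(p(1-p)+\delta_M+\sqrt{\delta_M}\big)$.
\end{proposition}

\begin{proof}
Let $T:=\widehat P_n/P_n$. By (i), $E[T\one_D(Y)]=p$. By (ii),
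$E[T^2\one_D(Y)]\le p+E[T|T-1|]\le p+\delta_M+\sqrt{\delta_M}$.
\end{proof}

\section{Appendix}

\subsection{Proof of Theorem \ref{thm:exact}}

We use the multivariate Mecke formula \cite[Theorem 4.4]{LP}. It states that the
expected sum of a nonnegative function over ordered tuples of distinct points of a
Poisson process is the integral, against the product intensity, of its expectation
when the tuple is added to the process.

\medskip\textit{Step 1: ties.} Suppose that, at some $\theta$, the process
$\mathcal N_i$ has the active points $(x_{il},w_{il})$, $0\le l\le k_i$. Write
$u_{il}:=u(x_{il})$. Then
\[
\ip{\theta}{u_{il}-u_{i0}}=w_{i0}-w_{il},\qquad 1\le i\le N,\quad 1\le l\le k_i .
\]
If the vectors $u_{il}-u_{i0}$ are linearly dependent, the $w_{il}$'s lie in a
Lebesgue null set determined by the marks. By the Mecke formula there is a.s.\ no such
tuple. Hence, a.s., these vectors are independent at every $\theta\in\Theta$, and
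$\sum k_i\le d$.

The subdifferential $\partial F(\theta)$ is the Minkowski sum of the simplices
$\mathrm{conv}\{u_{il}:0\le l\le k_i\}$. It has nonempty interior exactly when
$\sum k_i=d$. We then call $\theta$ a \emph{node} of type $k=(k_1,\dots,k_N)$, and write
$\Delta$ for the absolute determinant of the $d$ vectors $u_{il}-u_{i0}$.

The run succeeds if and only if $R\in\partial F(\theta)$ for some $\theta\in\Theta$. By
Proposition \ref{prop:cost} only finitely many polytopes $\partial F(\theta)$ occur.
Since $R$ has a density, a.s.\ it lies on the boundary of none. So on success $R$ is
interior to $\partial F(\theta)$, and $\theta$ is a node and the unique minimizer.

\medskip\textit{Step 2: the intensity of nodes.} Fix a type $k$ and let
$\mathbf x=(x_{il})$ list the $N+d$ active marks. Let $\Psi(\theta,\mathbf x)\ge0$ be
symmetric in the marks of each process. We claim that
\begin{equation}\label{nodes}
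E\sum_{\text{nodes of type }k}\Psi(\theta,\mathbf x)
=\prod_i\frac1{k_i+1}\int_\Theta E_\theta\big[\Delta\,\Psi(\theta,\mathbf x)\big]d\theta,
\end{equation}
where on the right the $x_{il}$'s are i.i.d.\ with law $\pi_\theta$.

Apply the Mecke formula to ordered tuples, each node being counted
$\prod(k_i+1)!$ times. For fixed marks with $\Delta>0$, change variables through
\[
w_{il}=a_i-\ip{\theta}{u_{il}},\qquad(\theta,a_1,\dots,a_N)\in\R^{d+N}.
\]
The Jacobian is $\Delta$. The probability that no other point of $\mathcal N_i$ reaches
the height $a_i$ at $\theta$ is $\exp(-\phi(\theta)e^{-a_i})$. Process $i$ therefore
contributes
\[
\prod_{l=0}^{k_i}e^{\ip{\theta}{u_{il}}}P_\X(dx_{il})
\int_\R e^{-(k_i+1)a}\exp\big(-\phi(\theta)e^{-a}\big)da
=k_i!\prod_{l=0}^{k_i}\pi_\theta(dx_{il}).
\]
This proves (\ref{nodes}).

The set of discarded processes is determined by $k$. Let $y$ list the retained marks,
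and let $\mathcal C$ be the Minkowski sum of the simplices of the $d$ discarded
processes. Then $\partial F(\theta)=S(y)+\mathcal C$. Integrating out $R$ amounts to
using (\ref{nodes}) with
\[
\Psi=\int_{\mathcal C}h(\theta,\xi,y)\,q(S(y)+\xi-z)\,d\xi
\]
for a test function $h$. Both $\Delta$ and $\mathcal C$ depend only on the discarded
marks, so they are independent of $y$ under $E_\theta$. Summing over $k$, we find that
$(\theta,\xi,Y)$ has law
$J_\theta(\xi)q(S(y)+\xi-z)\,d\theta\,d\xi\,\Pi_\theta(dy)$ on success, where
\[
J_\theta(\xi):=\sum_k\prod_i\frac1{k_i+1}\,E_\theta\big[\Delta\one_{\mathcal C}(\xi)\big].
\]

\medskip\textit{Step 3: the mass of $J_\theta$.} The volume of $\mathcal C$ is
$\Delta/\prod k_i!$. The matrix of the differences $u_{il}-u_{i0}$ can be written $VB$,
where $V$ has the $N+d$ i.i.d.\ centered columns $u_{il}-m(\theta)$ and $B$ is
deterministic. Distinct maximal minors of $V$ are orthogonal in $L^2$, and each has
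second moment $d!\det\Sigma(\theta)$. The matrix $B^TB$ is block diagonal. Its $i$-th
block has size $k_i$, with entries $2$ on the diagonal and $1$ elsewhere, and so has
determinant $k_i+1$. The Cauchy--Binet formula, used twice, gives
\[
E_\theta\Delta^2=d!\det\Sigma(\theta)\det(B^TB)=d!\det\Sigma(\theta)\prod_i(k_i+1).
\]
By the multinomial theorem,
\[
\int J_\theta(\xi)\,d\xi=\det\Sigma(\theta)\sum_k\frac{d!}{\prod_ik_i!}
=N^d\det\Sigma(\theta).
\]
Normalizing $J_\theta$ defines $\mu_\theta$ and proves (\ref{identity}).

Let $T$ be the sum of $|u_{il}|$ over the $2d$ discarded marks. Then $|\xi|\le T$ on
$\mathcal C$ and $\Delta\le CT^d$, and there are at most $N^d$ types. Hence
$\int e^{8\epsilon|\xi|}d\mu_\theta\le CE_\theta[T^{2d}e^{8\epsilon T}]\le C$.
Finally, $\Pi_\theta=L_\theta(S)P_\X^{\otimes n}$, so the density of $Y$ on success is
a function of $S(y)$. This gives the last assertion.\ \rule{0.5em}{0.5em}

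\subsection{Three lemmas}

For $0<\eta\le1$ let $V_\eta:=\{x\in\HH:|x|<\eta\}$. Its points have zero lattice
coordinates, and $\ell(V_\eta)$ is proportional to $\eta^{d_2}$. The first lemma is a
form of Esseen's concentration inequality.

\begin{lemma}\label{lem:conc}
There is a constant $C$, independent of $\eta$, such that for $t\in K$ and $n'\ge n/2$,
\[
\sup_{x\in\HH}\pi_t^{\otimes n'}(\U_{1,n'}\in x+V_\eta)\le C\ell(V_\eta)n^{-d/2}
\]
as soon as $n\ge n_1(\eta)$. Under (R) the bound holds for all $n$ and all
$\eta\ge n^{-2}$.
\end{lemma}

\begin{proof}
Let $\varphi_t$ be the characteristic function of $\U$ under $\pi_t$, and
$\Omega:=[-\pi,\pi]^{d_1}\times[-1/\eta,1/\eta]^{d_2}$. Consider the probability density
on $\Omega$ which is uniform in the first $d_1$ coordinates and triangular in the
others. It is at most $C\eta^{d_2}$. Its Fourier transform is nonnegative on $\HH$ and
at least $c$ on $V_\eta$. The probability in the statement is therefore at most
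$C\eta^{d_2}\int_\Omega|\varphi_t|^{n'}$.

On a fixed neighborhood of $0$ we have $|\varphi_t(s)|\le e^{-c|s|^2}$. On the rest of
$\Omega$ we have $|\varphi_t|<1$, by the definition of $\HH$. Compactness gives there a
bound $\beta_\eta<1$, uniform in $t\in K$. So the integral is at most
$Cn^{-d/2}+C\eta^{-d_2}\beta_\eta^{n/2}$, which proves the first claim.

Under (R), the laws of $\U$ under the $\pi_t$'s dominate a common nonzero measure with
a density with respect to $\ell$. The Riemann--Lebesgue lemma then gives
$\sup_\eta\beta_\eta<1$, and the second claim follows.
\end{proof}

Put $\gamma_0(x):=e^{-5\epsilon|x|/4}$ and $c_0:=2\epsilon+\max_{t\in K}|t|$. Let $\U'$
be an independent copy of $\U$. Define a finite symmetric measure on $\HH$ by
\[
\sigma(\cdot):=E\big[e^{-c_0(|\U|+|\U'|)};\ \U'-\U\in\cdot\,\big].
\]
Finite sums of points of its support are dense in $\HH$. The quadratic form
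\[
\mathcal D_\sigma(h):=\iint\big(h(x+y)-h(x)\big)^2\gamma_0(x)\,\sigma(dy)\,\ell(dx)
\]
is bounded on $L^2(\gamma_0\ell)$. We use the same notation with other measures in
place of $\sigma$.

\begin{lemma}\label{lem:poinc}
(i) Under (R), if $\psi\in L^2(\gamma_0^{-1}\ell)$ and $\int\psi\,d\ell=0$, then for all
$h\in L^2(\gamma_0\ell)$,
\[
\Big(\int\psi h\,d\ell\Big)^2\le C\,\mathcal D_\sigma(h)\int\frac{\psi^2}{\gamma_0}\,d\ell .
\]
(ii) In general, let $\mathcal F$ be a relatively compact subset of
$L^2(\gamma_0^{-1}\ell)$ whose elements have integral $0$. For every $\delta>0$ there is
$C_\delta$ such that, for all $\psi\in\mathcal F$ and $h\in L^2(\gamma_0\ell)$,
\[
\Big(\int\psi h\,d\ell\Big)^2\le\delta\int h^2\gamma_0\,d\ell+C_\delta\mathcal D_\sigma(h).
\]
\end{lemma}

\begin{proof}
(i) Call a finite measure $\sigma'$ with compact support \emph{controlled} if
$\mathcal D_{\sigma'}$ is at most a multiple of $\mathcal D_\sigma$. Restrictions of
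$\sigma$ to compact sets are controlled. So are sums of controlled measures, and
measures dominated by a multiple of one. So are their convolutions, by the triangle
inequality and because $\log\gamma_0$ is Lipschitz.

By (R), the law of $\U$ dominates $c\one_Q\ell$ for some bounded $Q$ with $\ell(Q)>0$.
The function $\one_Q*\one_{-Q}$ is continuous and positive at $0$, so
$\one_{V_\eta}\ell$ is controlled for some $\eta$. For each $y\in\HH$, some convolution
of restrictions of $\sigma$ charges $y+V_{\eta/2}$. Convolving it with
$\one_{V_\eta}\ell$ shows that $\ell$ restricted to $y+V_{\eta/2}$ is controlled. Hence
so is $\ell$ restricted to any compact set.

For $k\in\Z^d$ let $h_k$ be the mean of $h$ on $Q_k:=(k+[0,1)^d)\cap\HH$. By the above
and Jensen's inequality,
\[
\sum_k\gamma_0(k)\Big[\int_{Q_k}(h-h_k)^2d\ell+\sum_{|k'-k|=1}(h_{k'}-h_k)^2\Big]
\le C\mathcal D_\sigma(h).
\]
For $0<r<1$, Young's convolution inequality gives Hardy's inequality
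\[
\sum_{k\ge1}r^k(a_k-a_0)^2\le(1-\sqrt r)^{-2}\sum_{k\ge1}r^k(a_k-a_{k-1})^2 .
\]
So the weight $r^{|k|}$ on $\Z$ satisfies the Poincar\'e inequality for nearest neighbor
differences. By tensorization of the variance, so does $\gamma_0$ on $\Z^d$. It follows
that $\min_a\int(h-a)^2\gamma_0\,d\ell\le C\mathcal D_\sigma(h)$, and the
Cauchy--Schwarz inequality yields (i).

(ii) If the claim fails, there are $\psi_k\in\mathcal F$ and $h_k$ of norm $1$ in
$L^2(\gamma_0\ell)$ with $(\int\psi_kh_k\,d\ell)^2>\delta+k\mathcal D_\sigma(h_k)$. The
left side is bounded, so $\mathcal D_\sigma(h_k)\to0$. Along a subsequence
$\psi_k\to\psi$ strongly and $h_k\to h$ weakly. By weak lower semicontinuity,
$\mathcal D_\sigma(h)=0$. The periods of $h$ form a closed group of full
$\sigma$-measure, which must be $\HH$. So $h$ is constant and
$\int\psi_kh_k\,d\ell\to\int\psi h\,d\ell=0$, a contradiction.
\end{proof}

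\begin{lemma}\label{lem:kv}
Let $\mathsf T$ be a Markov kernel, reversible with respect to a finite measure. Let
$\mathbb Q$ be the measure on paths $(x_i)$ started from that measure, and write
$\ip{\cdot}{\cdot}$ for its $L^2$ product. Let $v\in L^2$ satisfy
$\ip{v}{h}^2\le\delta\ip{h}{h}+C_1\ip{h}{(1-\mathsf T)h}$ for all $h\in L^2$. Then
\[
\int\Big(\frac1M\sum_{i=0}^{M-1}v(x_i)\Big)^2d\mathbb Q\le3\max(\delta,C_1/M).
\]
\end{lemma}

\begin{proof}
For $\lambda\in[-1,1]$,
\[
\frac1{M^2}\sum_{0\le i,i'<M}\lambda^{|i-i'|}\le\min\Big(1,\frac2{M(1-\lambda)}\Big)
\le\frac3{1+M(1-\lambda)} ;
\]
for $\lambda<0$, note that each row of the double sum is at most $1$. By the spectral
theorem the integral is at most $3\ip{v}{h}$, with $h:=(1+M(1-\mathsf T))^{-1}v$. Since
$\ip{v}{h}=\ip{h}{h}+M\ip{h}{(1-\mathsf T)h}$, the hypothesis gives
$\ip{v}{h}^2\le\max(\delta,C_1/M)\ip{v}{h}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proofmain}

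Write $E^j$ for expectation given the cell $j$, and $\mathcal S$ for the event of
success. We drop the index $j$ from $z,t,\rho,f,\Theta$. Set
\[
\nu(d\theta):=\rho N^d\det\Sigma(\theta)L_\theta(z)\one_\Theta(\theta)d\theta,\qquad
\kappa:=e^{\epsilon|\xi|},\qquad H:=f/\gamma,\qquad \bar f:=\int f\,d\ell .
\]
Then $\nu$ is a probability measure, $\int\kappa^8d\mu_\theta\le C$, and
$c\le\bar f\le C$ by (A1). The function $\log\gamma$ is $(5\epsilon/4)$-Lipschitz, and
(\ref{q}) gives
\begin{equation}\label{gamma}
c\kappa^{-1}\gamma_0(x)\le\gamma(x)\le C\kappa e^{-3\epsilon|x|/4},\qquad 0\le H\le C\kappa .
\end{equation}
The normalized estimator $Z_M:=\widehat P_n/b$ equals $\one_{\mathcal S}\bar H/\bar f$,
where $\bar H:=M^{-1}\sum_{i<M}H(x_i)$.

\medskip\textit{Step 1: unbiasedness.} With $x=S(y)-z$, the measure (\ref{identity}) is
\begin{equation}\label{joint}
\frac1{\rho L_t(z)}\;\nu(d\theta)\,\mu_\theta(d\xi)\;\gamma(x)\,\Pi_t(dy).
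\end{equation}
Each Metropolis step preserves $\gamma(x)\Pi_t(dy)$. So (\ref{joint}) is the law of
$(\theta,\xi,Y^{(i)})$ on $\mathcal S$ for every $i$. Therefore
\[
\alpha_jE^j[W_ih(Y^{(i)});\mathcal S]=\frac1{L_t(z)}\int f(x)h(y)\,\Pi_t(dy)
=E\big[h(\X_1^n);\ \U_{1,n}\in B_j\big].
\]
Averaging over $i$ and summing over $j$ proves (i). Consequently
$(p_{nA}/g_{nA})(Y)=E[\widehat P_n\mid Y]/P_n$, and Jensen's inequality gives the first
inequality in (ii).

\medskip\textit{Step 2: the size of $\rho$, and the far cells.} For $\theta\in\Theta$,
\[
L_\theta(z)\ge L_t(z)\exp\big(\ip{\theta-t}{z-nm(t)}-Cn|\theta-t|^2\big).
\]
Since $\Theta$ is symmetric about $t$ and $\cosh\ge1$, every cell satisfies
\begin{equation}\label{rho}
\rho\le Cn^{-d/2}e^{-nI_j}.
\end{equation}
For a near cell $z=nm(t)$, and $L_\theta(z)\le L_t(z)e^{-cn|\theta-t|^2}$ as well. Thus
\begin{equation}\label{near}
\frac1{\rho L_t(z)}\le Cn^{d/2},\qquad\int|\theta-t|^2\nu(d\theta)\le\frac Cn .
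\end{equation}

As $0$ is interior to $K$, we have $I\ge0$ and $I(v)\ge c|v|-C$. With (A1) this yields
$\sum_je^{-I_j}\le Cn^d$. So $b<\infty$ and $I_*$ is attained. By (A2) it is attained at
a near cell, whence $I_*\le C$ and $b\ge cn^{-d/2}e^{-nI_*}$.

For any cell, Jensen's inequality, (\ref{joint}) and (\ref{gamma}) give
\[
E^jZ_M^2\le CE^j[H(x_0)^2;\mathcal S]\le\frac C{\rho L_t(z)},
\]
because $\gamma H^2=fH\le C\kappa$. Since $\alpha_j\le C\rho/b$, (\ref{rho}) and (A2)
imply
\begin{equation}\label{far}
\sum_{j\text{ far}}\alpha_j\big(1+E^jZ_M^2\big)\le\frac Cb\sum_{j\text{ far}}e^{-nI_j}
\le\frac Cb\,n^de^{-(n-1)(I_*+1/\tau)}\le Ce^{-cn}.
\end{equation}
In Steps 3 to 5 the cell is near.

\medskip\textit{Step 3: failure has probability at most $C/n$.} The variable
$F_i(\theta)-\Lambda(\theta)$ has the standard Gumbel law. Call its mean $e_0$. Finite
convex functions on an open convex set which converge on a dense subset converge
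uniformly on compact subsets \cite[Theorem 10.8]{Rk}. So, given $\delta>0$, there are
$\delta'>0$ and a finite subset of $K+(-\epsilon,\epsilon)^d$ with the following
property: if $|F/N-\Lambda-e_0|\le\delta'$ on that finite set, then
$|F/N-\Lambda-e_0|\le\delta$ on $K+[-\epsilon/4,\epsilon/4]^d$. By Chebyshev's
inequality this occurs with probability $1-O(1/n)$.

On the boundary of $\Theta$ we have
$\Lambda(\theta)-\Lambda(t)-\ip{\theta-t}{m(t)}\ge c$. On the above event it follows that
\[
\frac1N\big(F(\theta)-F(t)-\ip{\theta-t}{R}\big)\ge c-2\delta-C\,\frac{1+|R-z|}N
\]
for all such $\theta$. Take $\delta=c/4$. By (\ref{q}) the right side is positive with
probability at least $1-C/n$. The minimum is then attained inside $\Theta$.

\medskip\textit{Step 4: comparison with a stationary chain.} Let $\mathsf T$ be the
Metropolis kernel on $\HH$ with target $\gamma\ell$ and proposed increments distributed
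as $\U'-\U$ under $E_t$. It is reversible. Let $\mathbb Q_{\theta,\xi}$ be its path
measure started from $\gamma\ell$. This measure has mass
$\Gamma:=\int\gamma\,d\ell$, and $c/\kappa\le\Gamma\le C\kappa$ by (\ref{gamma}).

The law of $x_0$ may be singular, so we perturb it; this is done in the proof only. Put
$\eta:=M^{-2}$, and assume either (R) or $n\ge n_1(\eta)$. Let $\zeta$ be uniform on
$V_\eta$ and independent of everything else. Define $(x'_i)$ by the same recursion as
$(x_i)$, with the same increments $D_i$ and the same uniform variables for the
acceptance tests, but starting from $x'_0:=x_0+\zeta$.

Each update concerns a coordinate not yet visited. So if $Y^{(0)}$ had law $\Pi_t$, the
$D_i$'s would be i.i.d.\ copies of $\U'-\U$. Moreover, given the last $M-1$ coordinates
and the proposals, $x'_0$ would have an $\ell$-density at most $Cn^{-d/2}$, by Lemma
\ref{lem:conc} applied to the other coordinates. Combine this with (\ref{joint}),
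(\ref{near}) and $\gamma(x_0)\le C\gamma(x'_0)$. For every function $\Psi\ge0$ of
$(\theta,\xi,x'_0,\dots,x'_{M-1})$ we get
\begin{equation}\label{dom}
E^j[\Psi;\mathcal S]\le C\int\nu(d\theta)\int\mu_\theta(d\xi)\int\Psi\,d\mathbb Q_{\theta,\xi}.
\end{equation}

As long as the two recursions have made the same decisions, $x'_i=x_i+\zeta$ and their
acceptance probabilities differ by at most $C\eta$. Given all variables except those of
the acceptance tests, the decisions therefore all agree with probability at least
$1-CM\eta$. In that case $|H(x_i)-H(x'_i)|\le C\kappa\eta$, unless $x'_i$ lies in the
set $\partial_\eta$ of points at distance less than $\eta$ from the boundary of $B_j-z$.
Let $\bar H':=M^{-1}\sum_{i<M}H(x'_i)$. Then
\begin{equation}\label{couple}
E^j[(\bar H-\bar H')^2;\mathcal S]
\le CE^j\Big[\kappa^2\Big(M\eta+\frac1M\sum_{i<M}\one_{\partial_\eta}(x'_i)\Big);\mathcal S\Big]
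\le\frac CM .
\end{equation}
The last bound uses (\ref{dom}) and
$\mathbb Q_{\theta,\xi}(x'_i\in\partial_\eta)=\int_{\partial_\eta}\gamma\,d\ell\le C\kappa\eta$.

Next, the identity in (\ref{q}) gives
\[
|\Gamma-1|\le\int\big|e^{\ip{\theta-t}{x}}-1\big|\,q(x+\xi)\,\ell(dx)\le C\kappa|\theta-t| .
\]
Hence $\Gamma(\bar f/\Gamma-\bar f)^2\le C\kappa^3|\theta-t|^2$. Define
\[
\mathcal V_M(\theta,\xi):=\int\big(\bar H'-\bar f/\Gamma\big)^2d\mathbb Q_{\theta,\xi}.
\]
Step 3, (\ref{near}), (\ref{dom}) and (\ref{couple}) now yield
\begin{equation}\label{cell}
E^j(Z_M-1)^2\le\frac CM+C\int\nu(d\theta)\int\mathcal V_M(\theta,\xi)\,\mu_\theta(d\xi).
\end{equation}

\medskip\textit{Step 5: the variance of the stationary chain.} In $L^2(\gamma\ell)$, with
$D=\U'-\U$,
\[
\ip{h}{(1-\mathsf T)h}=\frac12\int E_t\Big[\min\big(\gamma(x),\gamma(x+D)\big)
\big(h(x+D)-h(x)\big)^2\Big]\ell(dx)\ge\frac c\kappa\,\mathcal D_\sigma(h),
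\]
by (\ref{gamma}) and the choice of $c_0$. Let $v:=H-\bar f/\Gamma$ and
$\psi:=v\gamma=f-\gamma\bar f/\Gamma$. Then $\ip{v}{h}=\int\psi h\,d\ell$ and
$\int\psi\,d\ell=0$. By (\ref{gamma}), $|\psi(x)|\le C\kappa^2e^{-3\epsilon|x|/4}$, so that
$\int\psi^2\gamma_0^{-1}d\ell\le C\kappa^4$.

Under (R), Lemma \ref{lem:poinc}(i) and Lemma \ref{lem:kv} give
$\mathcal V_M\le C\kappa^5/M$. By (\ref{cell}),
\begin{equation}\label{rate}
E^j(Z_M-1)^2\le C/M .
\end{equation}

Now drop (R). We always have $\mathcal V_M\le\ip{v}{v}\le C\kappa^5$. Fix $r$, and let
$\mathcal F$ be the family of all the functions $\psi$ with $|\xi|\le r$, over all
$n$, all cells satisfying (A1) and all $\theta$. It is relatively compact in
$L^2(\gamma_0^{-1}\ell)$, for the following reasons. The $f$'s are uniformly bounded and
have a common compact support. By (A1) they satisfy
$\int(f(x+y)-f(x))^2\ell(dx)\le C|y|$ for $y\in V_1$, so the Kolmogorov--Riesz criterion
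applies to them. The $\gamma$'s depend continuously on $(\theta-t,\xi)$, which stays in a
compact set, and the factors $\bar f/\Gamma$ are bounded.

By Lemma \ref{lem:poinc}(ii) and Lemma \ref{lem:kv}, $\mathcal V_M\to0$ as
$M\to\infty$, uniformly on $|\xi|\le r$. Since $\int\kappa^8d\mu_\theta\le C$, the right
side of (\ref{cell}) is at most some $\delta'_M$, where $\delta'_M\to0$ depends neither
on $n$ nor on the cell.

It remains to remove the restriction $n\ge n_1(M^{-2})$. Fix $M_0$, and cut the $M$ terms
of $Z_M$ into consecutive blocks of length $M_0$, with a shorter remainder. The law
(\ref{joint}) is exchangeable in $y$ and preserved by the updates, so all the full
blocks have the same law. Take $n_0\ge n_1(1)$, so that $E^j(Z_1-1)^2\le C$.
Minkowski's inequality gives
\[
\big(E^j(Z_M-1)^2\big)^{1/2}\le\big(E^j(Z_{M_0}-1)^2\big)^{1/2}+CM_0/M .
\]
Once $M$ is large, $n\ge2M\ge n_1(M_0^{-2})$, and the first term on the right is at most
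$(\delta'_{M_0})^{1/2}$. Let $M\to\infty$ and then $M_0\to\infty$. This shows that
$E^j(Z_M-1)^2$, which is bounded (take $M_0=1$), tends to $0$ as $M\to\infty$, uniformly
over $n\ge\max(n_0,2M)$ and over near cells.

\medskip\textit{Step 6: conclusion.} Average over $j$, using (\ref{far}) and $M\le n$.
We get $E(Z_M-1)^2\le\delta''_M$ with $\delta''_M\to0$, and $\delta''_M=C/M$ under (R) by
(\ref{rate}). Now $EZ_M=P_n/b$ for every $M$. Choosing $M=\lfloor n/2\rfloor$ shows that
\begin{equation}\label{bP}
b\le2P_n\qquad\text{for }n\ge n_0 .
\end{equation}
Hence $\mathrm{Var}\,\widehat P_n\le b^2\delta''_M\le4\delta''_MP_n^2$. This proves (ii)
and (iii).\ \rule{0.5em}{0.5em}

\subsection{Proof of Theorem \ref{thm:reject}}

Simple runs correspond to the $\binom Nd$ types with all $k_i\le1$. For these,
$\mathcal C$ has volume $\Delta$. Given the cell $j$, and with $x=S(y)-z_j$, the product
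\[
q(x+\xi)\,W_0=\frac{\rho_j}{\alpha_j}\,e^{-\ip{\theta}{x}}\one_{B_j}(S(y))
\]
does not depend on $\xi$. The product over the $2d$ discarded marks in $\omega$ changes
their law from $\pi_\theta$ to $P_\X$. Put
\[
\beta_n:=\frac1{(2N)^d}\binom Nd\,E\Big[\det(\U'_1-\U_1,\dots,\U'_d-\U_d)^2;\
|\U_i|,|\U'_i|\le r_0\text{ for all }i\Big],
\]
where the $\U_i,\U'_i$ are independent copies of $\U$. By the choice of $r_0$,
$\beta_n\ge c$. Formula (\ref{nodes}) gives
\[
\alpha_jE^j\big[\omega\widehat P_nh(Y)\big]
=\beta_n\,\rho_jN^d\int_{\Theta_j}\det\Sigma(\theta)L_\theta(z_j)\,d\theta\;
E\big[h(\X_1^n);\ \U_{1,n}\in B_j\big].
\]
By the definition of $\rho_j$, the sum over $j$ is $\beta_nP_n\int h\,dP_{nA}$. So an
accepted sample has law $P_{nA}$. Each trial is accepted with probability
$\beta_nP_n/(C_0b)$, which is at least $c$ by (\ref{bP}). Proposition \ref{prop:cost} and
Wald's identity give the cost.\ \rule{0.5em}{0.5em}

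\end{document}
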